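\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\let\eps\varepsilon
\allowdisplaybreaks

\begin{document}

\title[Resolution of the CLT for the average target hitting time]
{The resolution of the Central Limit Theorem for the average target hitting time on a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\"owe and Terveer proved a Central Limit Theorem (CLT) for the average target hitting time of simple random walk on $\mathcal G(n,p)$. For $np\gg\log^2n$ and $p$ bounded away from $1$, we determine the window lengths on which their Gaussian approximation holds locally. It holds on windows much longer than $1/p$. On shorter windows it fails, unless $p\gg n^{-1/2}$ and the length is within $o(p^{-1/2})$ of a positive multiple of $1/p$. For fixed $p$ we find the true local law, down to windows of length $\exp(-n^c)$ for a small $c=c(p)>0$. It is a Gaussian density modulated by two theta functions, with periods of order $1$ and $1/n$.
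\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be the Erd\H{o}s--R\'enyi graph on $V=\{1,\dots,n\}$ with edge probability $p=p_n$, and put $q=1-p$. Our standing assumption is
\begin{equation}\label{eq:range}
\frac{np}{\log^2n}\to\infty\qquad\text{and}\qquad p\le\overline p<1 .
\end{equation}
Write $d_i$ for the degree of $i$, and $H_{ij}$ for the expected number of steps that simple random walk on $G$ needs to get from $i$ to $j$. The \emph{average target hitting time} of a fixed vertex $j$ is
\[H_j:=\sum_{i\in V}\frac{d_i}{2|E|}H_{ij}.\]
It is a function of the graph. We set $H_j=0$ if $G$ is disconnected.

L\"owe and Torres \cite{LT14} proved a Law of Large Numbers for $H_j$. Assuming in addition to \eqref{eq:range} that $np\gg(\log n)^{6\xi}$ for some $\xi>1$, L\"owe and Terveer \cite{LT21} showed that
\[\frac{H_j-n}{\sigma_n}\Rightarrow\mathcal N(0,1),\qquad\sigma_n:=\sqrt{nq/p}.\]
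For fixed $p$, Ottolini and Steinerberger \cite{OS} found that, with high probability,
\begin{equation}\label{eq:OS}
H_j=\frac{2|E|}{d_j}-3+\frac1p+O\big(n^{-1/2}\log^{3/2}n\big).
\end{equation}
Granet, Joos and Schrodt \cite{GJS} reduced the error in the underlying formula for $H_{ij}$ to $O(n^{-1/2}\log^{1/2}n)$, and they also treated polynomially small $p$. A CLT for expected meeting times is proved in \cite{BK}.

We ask how far the CLT of \cite{LT21} can be localized. Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$. We say that the CLT has \emph{resolution} $\ell_n>0$ if
\[\sup_{x\in\R}\ \frac{\sigma_n}{\ell_n}\Big|\P(x\le H_j<x+\ell_n)-\int_x^{x+\ell_n}\varphi_{\sigma_n}(y-n)\,dy\Big|\to0 .\]
Our first result lists all such sequences. Here $\N=\{1,2,\dots\}$.

\begin{thm}\label{thm:res}
Assume \eqref{eq:range}. The CLT has resolution $\ell_n$ if and only if
\begin{equation}\label{eq:cond}
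\min\Big\{\frac1{p\ell_n},\ \frac{\dist(p\ell_n,\N)}{\sqrt p}+\frac1{p\sqrt n}\Big\}\to0 .
\end{equation}
\end{thm}

In particular, every resolution satisfies $\ell_n\ge(1-o(1))/p$. For $p=1/2$ the Gaussian approximation is correct on windows of length $2$, and wrong on windows of length $1$ or $3$.

For fixed $p$, our main result identifies what replaces the Gaussian density. Put
\begin{gather*}
\Theta_s(x):=\sum_{k\in\Z}\varphi_s(x-k)=1+2\sum_{r\ge1}e^{-2\pi^2s^2r^2}\cos(2\pi rx),\\
\kappa(x):=\frac{(n-1)(n-2)p+n}{x+1},\qquad\beta:=\frac{q(2-5p)}p,\qquad\tau:=\frac qp\sqrt{1+2pq}.
\end{gather*}
Let $f_n(x):=0$ for $x\le0$, and for $x>0$ let
\[f_n(x):=\varphi_{\sigma_n}(x-n)\sum_{k\in\Z}\varphi_{\sqrt{2pq}}\big(k-\kappa(x)\big)\,\Theta_{\tau/2}\Big(\frac{k(x+3)-n-\beta}2\Big).\]

\begin{thm}\label{thm:main}
Fix $p\in(0,1)$. There are $c,C>0$, depending on $p$, such that for all large $n$ and every interval $I$,
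\[\Big|\P(H_j\in I)-\int_If_n(x)\,dx\Big|\le C\big(n^{-1/2-c}|I|+e^{-n^c}\big).\]
Moreover,
\[e^{-\frac12n\log n-Cn}\le\max_x\P(H_j=x)\le Ce^{-n^c}.\]
\end{thm}

In the bulk $x=n+O(\sqrt n)$, the function $f_n$ is of order $n^{-1/2}$. There the theorem gives the asymptotic probability of every window of length at least $\exp(-n^c/2)$. The lower bound on the largest atom shows that $e^{-n^c}$ cannot be replaced by $e^{-n\log n}$. Our $c$ is small, and we do not determine the best exponent.

Averaging $f_n$ over windows with $1/n\ll|I|\ll1$ leaves $\varphi_{\sigma_n}(x-n)\Theta_{\sqrt{2pq}}(\kappa(x))$, which oscillates with period about $1/p$. A second oscillation has period about $2/(np)$. Indeed, if $x$ is an odd integer in the bulk and $y$ is bounded, then
\[f_n\big(x+\tfrac yn\big)=(1+o(1))\,\varphi_{\sigma_n}(x-n)\,\Theta_{\sqrt{2pq}}(\kappa(x))\,\Theta_{\tau/2}\big(\tfrac{py-n-\beta}2\big).\]
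At $p=1/2$ the two relative amplitudes are about $10^{-4}$ and $10^{-3}$. For $p$ close to $1$, both factors consist of narrow peaks.

The first oscillation comes from the integrality of $d_j$, as \eqref{eq:OS} suggests. The second comes from the integrality of $|E|$, and its period is far smaller than the error in \eqref{eq:OS}. To detect it we study
\[Y:=d_j(H_j+3)-2|E|-n .\]
For fixed $p$, the results of \cite{OS,GJS} bound $|Y|$ by $n^{1/2+o(1)}$. In fact $Y$ has a Gaussian limit without any rescaling.

\begin{thm}\label{thm:cond}
Fix $p\in(0,1)$. There are $\eps,c,C>0$, depending on $p$, such that for all large $n$, all integers $k,m$ with
\begin{equation}\label{eq:typical}
|k-np|\le n^{1/2+\eps},\qquad\big|m-\tbinom n2p\big|\le n^{1+\eps},
\end{equation}
and every interval $I$,
\[\Big|\P\big(Y\in I\,\big|\,d_j=k,\,|E|=m\big)-\int_I\varphi_\tau(y-\beta)\,dy\Big|\le C\big(n^{-1/1000}|I|+e^{-n^c}\big).\]
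In particular, $Y\Rightarrow\mathcal N(\beta,\tau^2)$.
\end{thm}

The closest phenomenon we know of concerns the number of arithmetic progressions in a random set. Berkowitz, Sah and Sawhney \cite{BSS} showed that it violates the local CLT, and Sah and Sawhney \cite{SS} found its local law, which involves a theta function. That count is an integer valued polynomial of bounded degree. The hitting time is a rational function of the edge indicators, and we have to control it at much higher frequencies.

The paper is organized as follows. Section \ref{sec:dec} gives an exact formula for $Y$, from which we derive Theorem \ref{thm:res} in Section \ref{sec:res}. Section \ref{sec:clt} proves a conditional CLT for $Y$. In Section \ref{sec:poly} we localize it to polynomially small windows, using decoupling and a Taylor expansion in the manner of \cite{Ber,SS}. In Section \ref{sec:exp} we turn the level sets of $H_j$ into quadrics by a switching, decouple as in \cite{CTV}, and rule out arithmetic structure in the inverse Laplacian. That last step adapts the least common denominator method of Rudelson and Vershynin \cite{RV,Ver}. Section \ref{sec:final} completes the proofs, and the Appendix states the general tools.

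Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and error terms for vectors and matrices refer to it. We write $\1$ for the all-ones vector, $\1_S$ for an indicator vector and $\e_w$ for a unit vector. The positive constants $c,C$ may change from line to line, and $n$ is large.

\section{Variational decomposition of the hitting times}\label{sec:dec}

Let $A$ be the adjacency matrix, $d$ the degree vector, $m=|E|$, and $L=\operatorname{diag}(d)-A$. Let $\Gamma$ be the pseudo-inverse of $L$, and put
\[b:=d-2m\e_j,\qquad h:=\Gamma b,\qquad F:=2mH_j .\]
If $G$ is connected, conditioning on the first step shows that $L$ maps $(H_{ij})_i$ to $b$. Hence $F=b^\top\Gamma b$. Completing the square gives, for every $f\in\R^V$,
\begin{equation}\label{eq:var}
F=2\langle b,f\rangle-f^\top Lf+(b-Lf)^\top\Gamma(b-Lf).
\end{equation}
The same formulas apply to connected weighted graphs, with $m$ the total weight.

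Let $S$ be the neighbourhood of $j$, and set
\[k:=|S|,\qquad T:=V\setminus(S\cup\{j\}),\qquad\hat p:=\frac{m-k}{\binom{n-1}2},\qquad\gamma:=\frac{n-2}k .\]
Following the three-state picture of \cite{OS}, we use the test function
\[f:=\frac{2m-k}k\1_{S\cup T}+\gamma\1_T .\]
Let $d',L'$ be the degree vector and Laplacian of $G-j$. Let $\bar d',\bar L'$ be those of the complete graph on $V\setminus\{j\}$ with weights $\hat p$. With $e(\cdot)$ counting edges, define
\begin{align*}
\rho&:=d'-\bar d'+\gamma(L'-\bar L')\1_S,\qquad\text{extended by }\rho_j:=0,\\
\Sigma&:=-4\gamma\big(e(S)-\hat p\tbinom k2\big)-(2\gamma+\gamma^2)\big(e(S,T)-\hat pk|T|\big).
\end{align*}

\begin{prop}\label{prop:dec}
For a connected, possibly weighted, graph with $A\e_j=\1_S$, we have $b-Lf=\rho$ and
\begin{equation}\label{eq:Y}
Y=\frac{k^2}{2m}-1-\frac{|T|}{n-1}-\frac{(n-2)k|T|}{(n-1)m}+\frac k{2m}\big(\Sigma+\rho^\top\Gamma\rho\big).
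\end{equation}
\end{prop}

\begin{proof}
The vector $b-Lf$ vanishes at $j$. Elsewhere it equals $d'+(2-2m/k)\1_S+\gamma L'\1_S$. If we replace $d',L'$ by $\bar d',\bar L'$, this expression vanishes on $T$ by the choice of $\gamma$. It is then also constant on $S$ and has coordinate sum zero, so it vanishes everywhere. Thus $b-Lf=\rho$. Next, $\sum_{w\in T}d_w=2(m-k)-2e(S)-e(S,T)$ gives
\begin{align*}
2\langle b,f\rangle-f^\top Lf&=\frac{(2m-k)^2}k+2\gamma\sum_{w\in T}d_w-\gamma^2e(S,T)\\
&=\frac{(2m-k)^2}k+\frac{\hat p|T|(n-2)^2}k+\Sigma .
\end{align*}
Insert this in \eqref{eq:var}, multiply by $k/(2m)$, and use $\hat p(n-1)(n-2)=2(m-k)$.
\end{proof}

Let $\P_{S,m}$ be the uniform law on graphs with $m$ edges in which $j$ has neighbourhood $S$. It is the law of $G$ given $S$ and $m$. Let $\hat\P$ be the law under which $j$ has neighbourhood $S$ and all other edges are present independently with probability $\hat p$. Since $m$ is the most likely number of edges under $\hat\P$,
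\begin{equation}\label{eq:transfer}
\P_{S,m}(\,\cdot\,)\le n^2\,\hat\P(\,\cdot\,).
\end{equation}

\begin{lem}\label{lem:Y}
Under \eqref{eq:range}, $\P(|Y|>Cp^{-1}\log n)=O(1/n)$.
\end{lem}

\begin{proof}
By Chernoff's inequality we may condition on $S$ and $m$ with $k/n,\hat p\in[p/2,2p]$. Theorem \ref{thm:tools}(a), Chernoff's inequality and \eqref{eq:transfer} show that, with probability $1-O(1/n)$,
\[\|L'-\bar L'\|\le C\sqrt{np\log n},\qquad|\Sigma|\le C\gamma^2np\sqrt{\log n}.\]
On this event the second smallest eigenvalue of $L'$ is at least $cnp$, and $G$ is connected. Also
\[\|\rho\|\le\|L'-\bar L'\|(\sqrt n+\gamma\sqrt k)\le Cn\sqrt{\log n}.\]
Since $\rho\perp\1$, $\rho_j=0$ and $L\ge L'$ as quadratic forms,
\[0\le\rho^\top\Gamma\rho=\max_x\big(2\langle\rho,x\rangle-x^\top Lx\big)\le\frac{C\|\rho\|^2}{np}\le\frac{Cn\log n}p .\]
In \eqref{eq:Y}, the first four terms are bounded and $k/(2m)=O(1/n)$.
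\end{proof}

\section{Proof of Theorem \ref{thm:res}}\label{sec:res}

Write $\ell=\ell_n$, $\nu=(np)^{-1/2}$ and $s=\sqrt{2pq}$. Let $-W$ be the standardization of the binomial variable $|E|-d_j$. As observed in \cite{LT21}, it is independent of $d_j$ and asymptotically standard normal. We have
\[H_j+1=\frac{2(|E|-d_j)+n+Y}{d_j}.\]
Outside an event of probability $O(1/n)$, we have $d_j=(1+o(1))np$, $|W|\le C\sqrt{\log n}$ and $|Y|\le Cp^{-1}\log n$. Since $\nu^2\log n=o(\nu)$, we obtain there
\begin{equation}\label{eq:kappa}
|\kappa(H_j)-d_j-sW|\le\eta_n(s|W|+\nu)
\end{equation}
for a deterministic sequence $\eta_n\to0$. For $x=n+z\sigma_n\ge n/2$, we also have
\begin{equation}\label{eq:z}
\frac{\kappa(x)-np}{\sqrt{npq}}=-z\,\frac nx+O(\nu).
\end{equation}

\emph{Long windows.} The atoms of $d_j$ are $O(\nu)$, and $\E|W|\le1$. By \eqref{eq:kappa}, the distribution functions of $\kappa(H_j)$ and $d_j$ therefore differ by $O(\nu)$. The standard normal distribution function satisfies $\Phi(zn/x)=\Phi(z)+O(\nu)$ uniformly in $x\ge n/2$. Hence \eqref{eq:z} and the Berry--Esseen theorem for $d_j$ give $\P(H_j\le x)=\Phi(z)+O(\nu)$ for $x\ge n/2$, and by monotonicity for all $x$. As $\sigma_n\nu\le1/p$, the CLT has resolution $\ell$ whenever $p\ell\to\infty$.

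\emph{Short windows.} Suppose that $p\ell\to\lambda\in(0,\infty)$, and let $I=[x,x+\ell)$. Windows with $x<n/2$ have probability $o(\nu)$ under both laws, so let $x\ge n/2$. Then $\kappa(I)$ is an interval of bounded length. Let $J^+$ and $J^-$ be obtained by lengthening and shortening it by $\eta_n\nu$ at both ends.

We sum over the value $k$ of $d_j$. By \eqref{eq:kappa} and Chebyshev's inequality, the contribution of $k$ to $\P(H_j\in I)$, outside the exceptional event, is $O(\nu/(1+|k-\kappa(x)|^2))$. For bounded $k-\kappa(x)$, the local CLT for $d_j$ and \eqref{eq:z} give $\sqrt{npq}\,\P(d_j=k)=\varphi_1(z)+o(1)$. The CLT for $W$ now yields, uniformly in $x$,
\begin{equation}\label{eq:sandwich}
\varphi_1(z)\int_{J^-}\Theta_s-o(1)\le\sqrt{npq}\,\P(H_j\in I)\le\varphi_1(z)\int_{J^+}\Theta_s+o(1).
\end{equation}
The Gaussian prediction for the middle term is $\lambda\varphi_1(z)+o(1)$. The integrals are bounded, so only bounded $z$ matter. For these,
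\begin{equation}\label{eq:length}
|\kappa(I)|=p\ell\big(1-2z\sqrt q\,\nu+O(\nu^2)\big).
\end{equation}

Assume \eqref{eq:cond}. After passing to subsequences, the only case left is $p\ell\to\lambda\in\N$ with $|p\ell-\lambda|+\nu=o(s)$. Then $|J^\pm|=\lambda+o(s)$. The function $\Theta_s$ has period $1$, mean $1$ and maximum $O(1/s)$. So both integrals in \eqref{eq:sandwich} tend to $\lambda$, which proves sufficiency.

Now suppose that \eqref{eq:cond} fails. Along a subsequence, $p\ell\to\lambda<\infty$ and $\dist(p\ell,\N)+\nu\ge cs$. Integer multiples of a resolution are again resolutions, so the case $\lambda=0$ reduces to $\lambda=1/2$. Thus let $\lambda>0$, and let $r\ge0$ be an integer nearest to $\lambda$. By \eqref{eq:length}, for one of $z_0\in\{0,1\}$ and all $x=n+z_0\sigma_n+O(1/p)$,
\[|\kappa(I)|=r+\delta\qquad\text{with}\qquad c(s+\nu)\le|\delta|\le0.6 .\]
By continuity we can choose such an $x$ for which the midpoint of $\kappa(I)$ lies in $r/2+\Z$. Then
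\[\int_{J^\pm}(\Theta_s-1)=\operatorname{sign}(\delta)\int_{-\delta_\pm/2}^{\delta_\pm/2}(\Theta_s-1),\qquad\delta_\pm=(1+o(1))|\delta| .\]
The last integral is bounded below by a positive constant. To see this, pass to a subsequence on which $s$ and $|\delta|$ converge. If $s$ has a positive limit, use that $\Theta_s$ is even, has mean $1$, and is strictly decreasing on $[0,1/2]$ by Jacobi's product formula. If $s\to0$, use the lower bound $2\Phi(\delta_\pm/(2s))-1-\delta_\pm$. Hence \eqref{eq:sandwich} contradicts the Gaussian prediction.\qed

\section{Gaussian fluctuations of the remaining term}\label{sec:clt}

From now on $p$ is fixed, and constants may depend on it. Set
\[c_*:=p^2q^2\min(p,q),\qquad\eps:=c_*^2/1000<10^{-6}.\]
In Sections \ref{sec:clt}--\ref{sec:exp} we fix $S$ and $m$ satisfying \eqref{eq:typical}, and we write $\P,\E$ for $\P_{S,m},\E_{S,m}$. All estimates are uniform in $S$ and $m$. Note that $\hat p=p+O(n^{-1+\eps})$ and $\gamma=1/p+O(n^{-1/2+\eps})$.

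An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(e^{-n^c})$ for some $c>0$. By \eqref{eq:transfer}, it suffices to check this under $\hat\P$.

\begin{prop}\label{prop:clt}
W.o.p.\ $|Y|\le n^\eps$. The Kolmogorov distance between the law of $Y$ and $\mathcal N(\beta,\tau^2)$ is $O(n^{-1/2+\eps})$.
\end{prop}

We first record estimates that the later sections also use. Consider weighted graphs with weights in $[0,1]$, total weight $m$ and $A\e_j=\1_S$. Call such an $A$ \emph{good} if
\[\Xi(A):=\|A-p\1\1^\top\|+\max_{w\ne j}\ \max_{W\in\{S,T\}}\big|(A\1_W)_w-p|W|\big|\le n^{1/2+\eps}.\]
Let $\Pi$ be the orthogonal projection onto $\1^\perp$.

\begin{lem}\label{lem:good}
For any $\sigma$-field $\cF$, possibly on an extended probability space, $\E[A\mid\cF]$ is good w.o.p. For a good graph, $X:=np\Pi-L$ has norm $O(n^{1/2+\eps})$, and
\begin{gather}
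\Gamma=\frac\Pi{np}+\frac X{(np)^2}+O(n^{-2+2\eps})=\frac\Pi{np}+O(n^{-3/2+\eps}),\label{eq:Gamma}\\
h_w-h_{w'}=\frac{\1_T(w)-\1_T(w')}p+O(n^{-1/2+2\eps})\qquad(w,w'\ne j).\label{eq:h}
\end{gather}
\end{lem}

\begin{proof}
Hoeffding's inequality and Theorem \ref{thm:tools}(a) give $\Xi(A)\le\frac12n^{1/2+\eps}$ w.o.p. Since $\Xi$ is convex and at most $2n$,
\[\Xi(\E[A\mid\cF])\le\tfrac12n^{1/2+\eps}+2n\,\P\big(\Xi(A)>\tfrac12n^{1/2+\eps}\,\big|\,\cF\big).\]
Markov's inequality proves the first claim.

In a good graph all degrees are $np+O(n^{1/2+\eps})$. This bounds $X$, and \eqref{eq:Gamma} follows from the Neumann series on $\1^\perp$. Moreover $\|\rho\|_\infty=O(n^{1/2+\eps})$, so \eqref{eq:Gamma} gives $\|\Gamma\rho\|_\infty=O(n^{-1/2+2\eps})$. Since $h=\Pi f+\Gamma\rho$, we obtain \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
For $w\ne j$, the coordinate $\rho_w$ is a linear combination of the variables $A_{ww'}-\hat p$, $w'\ne j,w$. The coefficient is $1$ within $S$ or within $T$. It is $1+\gamma$ for $(w,w')\in S\times T$, and $1-\gamma$ for $(w,w')\in T\times S$. Hence
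\begin{align*}
\hat\E\|\rho\|^2&=n^2pq\big(p^2+q^2+2pq(1+p^{-2})\big)+O(n^{3/2+\eps})\\
&=n^2q(p+2q)+O(n^{3/2+\eps}).
\end{align*}
The norm $\|\rho\|$ is a convex, $O(\sqrt n)$-Lipschitz function of the edge indicators. By Theorem \ref{thm:tools}(b), w.o.p.\ $\|\rho\|^2$ is within $O(n^{3/2+\eps})$ of this mean. Then \eqref{eq:Gamma} gives $\rho^\top\Gamma\rho=n(q+2q^2/p)+O(n^{1/2+\eps})$.

The first four terms of \eqref{eq:Y} add up to $-4q+O(n^{-1/2+\eps})$, and $2q^2/p-3q=\beta$. Therefore, w.o.p.,
\[Y=\beta+\frac k{2m}\Sigma+O(n^{-1/2+\eps}).\]
Hoeffding's inequality for $\Sigma$ gives the first assertion.

Under $\P_{S,m}$, the variable $\Sigma$ is the centred sum of a sample without replacement from $\binom{n-1}2$ numbers. Up to errors $O(n^{-1/2+\eps})$, these are $-4/p$, $-(2p+1)/p^2$ and $0$, in proportions $p^2$, $2pq$ and $q^2$. This three-point law has variance $2pq(1+2pq)/p^4$. Hence $\operatorname{Var}\Sigma=n^2\tau^2(1+O(n^{-1/2+\eps}))$. Theorem \ref{thm:tools}(c), whose error here is $O(1/n)$, finishes the proof.
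\end{proof}

Since $Y=\frac k{2m}F+3k-2m-n$, the corresponding Gaussian approximation for $F$ has density
\[\phi_F(x):=\tfrac k{2m}\,\varphi_\tau\big(\tfrac k{2m}x+3k-2m-n-\beta\big).\]
Its standard deviation is of order $n$.

\section{Windows of polynomial length}\label{sec:poly}

\begin{prop}\label{prop:poly}
For every interval $I$,
\[\P(F\in I)=\int_I\phi_F+O\big(n^{-1-1/1000}|I|+n^{-9}\big).\]
\end{prop}

The proof rests on the following bound. Put $N:=\lfloor n^{1/200}\rfloor$.

\begin{lem}\label{lem:fourier}
If $n^{-1/2}N^{-1/4}\le|t|\le n^8$, then $|\E e^{itF}|\le n^{-10}$.
\end{lem}

\begin{proof}
We will move groups of $\ell$ edges from one vertex to another, and isolate an $r$-th mixed derivative of $F$ with respect to such moves. Its size will be governed by
\[c_r:=(-1)^r\ell^r(np)^{1-r}\big((1+1/p)^2+(-1)^r\big).\]
Choose integers $1\le r\le13$ and $1\le\ell\le\sqrt n$, with $\ell\ge n^{1/4}$ if $r\ge2$, such that
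\begin{equation}\label{eq:choice}
cN^{-1/4}\le r!\,|tc_r|\le1 .
\end{equation}
This is possible because increasing $\ell$ by one changes $c_r$ by a bounded factor. The order $r=1$ covers $n^{-1/2}N^{-1/4}\le|t|\le c$. An order $r\ge2$ covers $n^{r/2-1}N^{-1/4}\le|t|\le cn^{3r/4-1}$. Consecutive ranges overlap, and the last one extends beyond $n^8$.

\emph{Step 1: independent moves.} Fix distinct $u_1,\dots,u_N\in S$ and $u_1',\dots,u_N'\in T$. Fix disjoint sets $W_1,\dots,W_r\subset T$ of size at least $cn$ that avoid these vertices. Let $W_{a,l}$ consist of the vertices of $W_l$ adjacent to exactly one of $u_a,u_a'$. W.o.p.\ all these sets have size at least $cn$.

Condition on these sets and on all edges except those between $W_{a,l}$ and $\{u_a,u_a'\}$. Each vertex of $W_{a,l}$ then picks $u_a$ or $u_a'$ by an independent fair coin. Equivalently, we order $W_{a,l}$ uniformly at random and attach the first $B$ vertices to $u_a$, where $B\sim\mathrm{Bin}(|W_{a,l}|,1/2)$.

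Since $\ell\le\sqrt n$, the weights $\min\{\P(B=i),\P(B=i+\ell)\}$ sum to at least $c$. Extracting a Bernoulli part as in \cite{McD}, we can thus write
\[B=B_0+\ell\chi\,(\xi_{a,l}+\tfrac12).\]
Here $\chi\in\{0,1\}$, the probability $\P(\chi=1,B_0=i)$ is the $i$-th weight, and $\xi_{a,l}$ is uniform on $\{\pm\frac12\}$ and independent of $(B_0,\chi)$. We do this independently for all $(a,l)$.

Call $a$ \emph{active} if $\chi=1$ for all $l$. Let $\cF$ be generated by everything except the $\xi_{a,l}$ with $a$ active. W.o.p.\ there are at least $cN$ active indices and $A_0:=\E[A\mid\cF]$ is good. We condition on such an outcome, and consider only active $a$.

\emph{Step 2: expansion.} Let $L,b,\Gamma,h$ refer to $A_0$. The variable $\xi_i$, $i=(a,l)$, decides whether a set $I_i\subset T$ of size $\ell$ is attached to $u_a$ or to $u_a'$. Put $y_a=\e_{u_a}-\e_{u_a'}$ and
\[L_i=\sum_{w\in I_i}\big[(\e_{u_a}-\e_w)(\e_{u_a}-\e_w)^\top-(\e_{u_a'}-\e_w)(\e_{u_a'}-\e_w)^\top\big].\]
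In the actual graph, $L$ and $b$ become $L+\sum_i\xi_iL_i$ and $b+\ell\sum_i\xi_iy_a$. With $\rho_i=\ell y_a-L_ih$, formula \eqref{eq:var} for $f=h$ and the Neumann series give
\[F=b^\top\Gamma b+\sum_{s\ge1}\ \sum_{i_1,\dots,i_s}c(i_1,\dots,i_s)\,\xi_{i_1}\cdots\xi_{i_s}.\]
The coefficients are $c(i)=2\ell\langle y_a,h\rangle-h^\top L_ih$ and, for $s\ge2$,
\[c(i_1,\dots,i_s)=(-1)^s\rho_{i_1}^\top\Gamma L_{i_2}\Gamma\cdots L_{i_{s-1}}\Gamma\rho_{i_s}.\]
By the definition of $L_i$ and by \eqref{eq:h},
\begin{align*}
L_i&=\ell\big(\e_{u_a}\e_{u_a}^\top-\e_{u_a'}\e_{u_a'}^\top\big)+O(\sqrt\ell),\\
\rho_i&=\ell\big((1+1/p)\e_{u_a}-\e_{u_a'}\big)+O(\sqrt\ell+\ell n^{-1/2+2\eps}).
\end{align*}
Together with \eqref{eq:Gamma} and \eqref{eq:h}, this gives $|c(i_1,\dots,i_s)|\le n(C\ell/n)^s$ for all $s$. For $s=r$ it gives
\begin{equation}\label{eq:coef}
c(i_1,\dots,i_r)=c_r\big(1_{\{a_1=\dots=a_r\}}+O(n^{-1/8})\big).
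\end{equation}
For $r\ge2$ we used $\ell\ge n^{1/4}$ here. For $r=1$, \eqref{eq:coef} follows directly from \eqref{eq:h}.

\emph{Step 3: decoupling.} Apply Lemma \ref{lem:dec} to the blocks $(\xi_{a,l})_a$, $l=1,\dots,r$. View the alternating sum $\partial F$ as a function of $x_a:=\xi_{a,r}$. A monomial survives in $\partial F$ only if it involves each of the first $r-1$ blocks. So the terms of degree at most $r$ contribute a constant plus $\sum_a\theta_ax_a$ to $t\,\partial F$. By \eqref{eq:coef},
\[\theta_a=r!\,tc_r\Big(\prod_{l<r}(\xi^0_{a,l}-\xi^1_{a,l})+O(N^{r-1}n^{-1/8})\Big).\]
The error is $o(1)$. The products are independent, and each has modulus $1$ with probability $2^{1-r}$. Hence w.o.p.\ at least $cN$ indices satisfy $cN^{-1/4}\le|\theta_a|\le2$.

By \eqref{eq:choice}, the terms of degree $s>r$ contribute coefficients of total modulus at most $CN^r(CN\ell/n)^{s-r}\le n^{-0.4(s-r)}$. For any fixed $M$, therefore,
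\[t\,\partial F=\text{const}+\sum_a\theta_ax_a+P(x)+O(n^{-M}),\]
where $P$ has bounded degree and coefficients of total modulus at most $n^{-1/4}$.

Replace $e^{iP}$ by its Taylor polynomial of order $4M$, at a cost $O(n^{-M})$. The result is a polynomial in $x$ of bounded degree, with coefficients of bounded total modulus. For each of its monomials, the expectation against $\exp(i\sum_a\theta_ax_a)$ factorizes over $a$. All but boundedly many factors equal $\cos(\theta_a/2)$, so this expectation is $O(\exp(-cN^{1/2}))$. Thus $|\E[e^{itF}\mid\cF]|^{2^{r-1}}=O(n^{-M})$. Take $M=11\cdot2^{12}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Apply Lemma \ref{lem:smooth} to $F$, with $t_0=n^{-1/2}N^{-1/4}$ and $t_1=n^8$. By Proposition \ref{prop:clt} and integration by parts, the function $f$ of that lemma differs from $\phi_F*t_0\Psi(t_0\,\cdot)$ by
\[O(t_0n^{-1/2+\eps})=O(n^{-1-1/1000}).\]
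Since $nt_0\ge n^{1/4}$, Fourier inversion shows that this convolution differs from $\phi_F$ by $O(e^{-n^c})$. In particular $\|f\|_\infty=O(1/n)$, and the error in Lemma \ref{lem:smooth} is $O(n^{-9})$.
\end{proof}

\section{Windows of stretched exponential length}\label{sec:exp}

Each differencing step in Section \ref{sec:poly} costs a square root and gains only a power of $n$ in frequency. Much smaller windows need a different argument.

\begin{prop}\label{prop:exp}
Let $\delta_0=n^{-7}$. Uniformly in $x\in\R$ and $0<\delta\le\delta_0$,
\[\P(x\le F<x+\delta)=\big(1+O(n^{-1/2})\big)\frac\delta{\delta_0}\P(x\le F<x+\delta_0)+O\big(n^{-2}\delta+e^{-n^c}\big).\]
\end{prop}

Fix $u\in S$, $u'\in T$, and $\min(k,|T|)-1$ disjoint pairs $(w_i,w_i')\in(S\setminus\{u\})\times(T\setminus\{u'\})$. Call $i$ \emph{switchable} if the edges between $\{u,u'\}$ and $\{w_i,w_i'\}$ form a perfect matching. Put $\xi_i=1$ if this matching contains $uw_i$, and $\xi_i=-1$ otherwise.

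Let $A_0$ arise from $A$ by giving weight $1/2$ to all four of these vertex pairs, for every switchable $i$. Given $A_0$, the $\xi_i$ are independent uniform signs. So $A_0=\E[A\mid A_0]$, and $A_0$ is good w.o.p. In this section $L,\Gamma,X,h$ refer to $A_0$. The vectors $d$ and $b$ are the same for $A$ and $A_0$.

Define
\[U':=\{j\}\cup\{w_i,w_i':i\le n^\eps\},\qquad U:=U'\cup\{u,u'\},\qquad R:=V\setminus U .\]
Let $\cP_0$ and $\cP$ be the sets of switchable indices $i\le n^\eps$ and $i>n^\eps$, respectively. W.o.p.\ $|\cP_0|\ge cn^\eps$ and $|\cP|\ge c_*n$. We measure arithmetic structure by
\[\psi(v):=\sum_{i\in\cP}\dist(v_{w_i}-v_{w_i'},\Z)^2 .\]
The function $\sqrt\psi$ is $\sqrt2$-Lipschitz. Call $g\in\R^V$ \emph{admissible} if it is supported on $U$, $\|g|_{U'}\|=1$ and $\|g\|\le n^{2\eps}$. For such $g$, put
\[v^g:=(np)^2\,\Gamma\Big(g-\langle g,\1\rangle\frac d{2m}\Big).\]

\begin{lem}\label{lem:lcd}
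Let $K=n^{3\eps}$ and $\theta_0=n^{c_*/4}$. W.o.p., $\psi(\theta v^g)>K$ for all admissible $g$ and all $\theta\in[\theta_0,e^{n^\eps}]$.
\end{lem}

\begin{proof}
We bound the $\hat\P$-probability that $A_0$ is good and the conclusion fails. Condition on all edges meeting $U$. They determine $\cP$ and the vectors $A_0g$. The edges inside $R$ remain independent.

For $a\in U$, let $B_a=((A_0)_{w_ia}-(A_0)_{w_i'a})_{i\in\cP}$. Then $B_u=B_{u'}=0$ and $B_j=\1$. Before the conditioning, and given only $\cP$, the entries of the other $B_a$ are independent and centred, with variance $2\hat p(1-\hat p)$. We may therefore assume that $|\cP|\ge c_*n$, and that
\[\|B_a\|^2\ge pq|\cP|,\qquad|\langle B_a,B_{a'}\rangle|\le n^{2/3}\qquad(a,a'\in U',\ a\ne a').\]
For admissible $g$, the vector $\sum_ag_aB_a$ then has squared norm at least $cn$, and its entries have modulus at most $|U|^{1/2}$. So there is a constant $c'>0$ such that
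\begin{equation}\label{eq:spread}
|(A_0g)_{w_i}-(A_0g)_{w_i'}|\ge2c'\quad\text{for at least }cn^{1-\eps}\text{ indices }i\in\cP .
\end{equation}

\emph{Step 1: discretization.} Suppose that $A_0$ is good and the conclusion fails for $g$. Put $v=v^g+2p\langle g,\1\rangle\1$; adding a constant does not affect $\psi$. From \eqref{eq:Gamma} and $\|d/(2m)-\1/n\|=O(n^{-1+\eps})$, we get $v^g=np\Pi g+Xg+O(n^{4\eps})$. Consequently
\[\|(v-A_0g)|_R\|\le n^{5\eps},\qquad\|v\|\le n^2 .\]
Let $\alpha=(np)^2\langle g,\1\rangle/(2m)$, so that $|\alpha|\le n$. For $w\in R$ we have $(Lv)_w=-\alpha d_w$, that is,
\[\sum_a(A_0)_{wa}(v_w-v_a+\alpha)=0 .\]

Take the least $\theta'\ge\theta_0$ with $\psi(\theta'v)\le K$, and round it down to a point $\theta$ of $\theta_0+n^{-2}\Z$. Set
\[\eta=\sqrt{K/n},\qquad\omega=2n\eta/\theta,\qquad\varrho=\theta n^{5\eps-1/2}.\]
Then $\eta/\varrho\le1/\theta_0$ and $1/\omega\le\min(\varrho,\theta/2)$. Round $\alpha$ and the entries of $v$ to the nearest points of $(\eta/\theta)\Z$, and round the entries of $g$ to $n^{-2}\Z$. Denote the results by tildes. Since $\|\tilde v-v\|\le\sqrt K/(2\theta)$, we obtain:
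\begin{enumerate}
\item[(a)] $\|(\tilde v-A_0\tilde g)|_R\|\le2n^{5\eps}$;
\item[(b)] $\psi(\theta\tilde v)\le9K$;
\item[(c)] $\psi(s\tilde v)\ge K/4$ for $\theta_0\le s\le\theta/2$;
\item[(d)] $|\tilde v_{w_i}-\tilde v_{w_i'}|\ge c'$ for at least $n^{1-2\eps}$ indices $i\in\cP$;
\item[(e)] $\big|\sum_a(A_0)_{wa}(\tilde v_w-\tilde v_a+\tilde\alpha)\big|\le\omega$ for all $w\in R$.
\end{enumerate}
Property (c) uses the minimality of $\theta'$. Property (d) follows from \eqref{eq:spread}, because the approximation error can spoil only $O(n^{10\eps})$ indices.

Only (e) involves the edges inside $R$. There are $\exp(O(n^{2\eps}))$ choices for $(\theta,\tilde g,\tilde\alpha,\tilde v|_U)$. We fix one, count the vectors $\tilde v$ satisfying (a)--(d), and bound the probability of (e) for each.

\emph{Step 2: counting.} The vector $y=\theta\tilde v|_R$ lies in $\eta\Z^R$. It is within $2\varrho\sqrt n$ of a fixed point $y^0$, and $\psi(y)\le9\eta^2n$. So the number of candidates is at most
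\[e^{13n}\sum_{y\in\eta\Z^R}\exp\big(-\|y-y^0\|^2/\varrho^2-\psi(y)/\eta^2\big).\]
Sum first over the coordinates $w_i'$, $i\in\cP$. Each gives at most $C(1+\varrho)$, because $\exp(-\dist(\cdot-y_{w_i},\Z)^2/\eta^2)$ has bounded sum over the points of $\eta\Z$ in any unit interval. Every other coordinate gives at most $C\varrho/\eta$. The count is thus at most
\begin{equation}\label{eq:count}
C^n(\varrho/\eta)^{|R|}(\eta+\eta/\varrho)^{c_*n}.
\end{equation}

\emph{Step 3: the probability of} (e). Let $\lambda=n^{-\eps}$ and $s_1=\min(\theta_0,\varrho)$. Apply Jensen's inequality to the average over the indices in (d). This gives
\begin{align*}
\int_0^{s_1}e^{-c\lambda\psi(s\tilde v)}ds&\le\sup_{|y|\ge c'}\int_0^{s_1}e^{-cn^{1-3\eps}\dist(sy,\Z)^2}ds\\
&\le C(1+s_1)n^{-1/2+3\eps/2}.
\end{align*}
By (c), the rest of $[0,1/\omega]$ contributes at most $\exp(n^\eps-cn^{2\eps})$.

For $J\subset\cP$, let $\psi_J$ be the part of $\psi$ indexed by $J$. If $J$ contains each index independently with probability $\lambda$, the mean of $e^{-c\psi_J}$ is at most $e^{-c''\lambda\psi}$ for some $c''>0$. By Markov's inequality there is therefore a set $J$, depending only on the candidate and the conditioning, with $|J|\le2\lambda n$ and
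\[\int_0^{1/\omega}e^{-c\psi_J(s\tilde v)}ds\le C(1+s_1)n^{-1/2+3\eps/2}.\]

Let $V_J=\{w_i,w_i':i\in J\}$. Condition on all edges except those between $V_J$ and $R\setminus V_J$. The sums in (e) with $w\in R\setminus V_J$ are then independent. In the characteristic function of such a sum at $2\pi s$, an index $i\in J$ contributes a factor of modulus at most
\[1-2\hat p(1-\hat p)\big(1-|\cos\pi s(\tilde v_{w_i}-\tilde v_{w_i'})|\big).\]
The product of these factors is at most $e^{-c\psi_J(s\tilde v)}$. Note that $\omega=2n^{1/2+5\eps}\eta/\varrho$. By Theorem \ref{thm:tools}(d), each of these rows satisfies (e) with probability at most $n^{7\eps}(1+s_1)\eta/\varrho$.

There are at least $|R|-4\lambda n$ such rows, and $(\varrho/\eta)^{4\lambda n}\le C^n$. With \eqref{eq:count}, the union bound is at most
\[\big(Cn^{7\eps}(1+s_1)(\eta+\eta/\varrho)^{c_*}\big)^n .\]
If $\varrho\le1$, the base is $O(n^{7\eps}\theta_0^{-c_*})$. If $\varrho>1$, it is $O(n^{7\eps}\theta_0\eta^{c_*})$. By the choice of $\eps$ and $\theta_0$, both are $O(n^{-c})$. This outweighs the $\exp(O(n^{2\eps}))$ choices in Step 1.
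\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Condition on a good $A_0$ for which $|\cP_0|\ge cn^\eps$ and the conclusion of Lemma \ref{lem:lcd} holds. It suffices to prove the assertion for the conditional law.

The actual graph has Laplacian $L-\frac12(yz^\top+zy^\top)$, where
\[y=\e_u-\e_{u'},\qquad z=\sum_{i\in\cP_0\cup\cP}\xi_i(\e_{w_i}-\e_{w_i'}).\]
Write $F_0=b^\top\Gamma b$, $h_y=\langle h,y\rangle$, $\Gamma_{yz}=y^\top\Gamma z$, and so on. The Woodbury formula on $\1^\perp$ gives
\begin{align*}
F&=F_0+\frac{h_y^2\Gamma_{zz}+2(2-\Gamma_{yz})h_yh_z+\Gamma_{yy}h_z^2}Q,\\
Q&=(2-\Gamma_{yz})^2-\Gamma_{yy}\Gamma_{zz}.
\end{align*}
By Lemma \ref{lem:good}, for all signs we have $Q=4+O(n^{-1/2})$ and $|F-F_0|\le C(1+|h_z|)$. Moreover, $h_z$ is a signed sum of bounded numbers. If $|x-F_0|>n^{2/3}$, Hoeffding's inequality shows that both probabilities in the proposition are $O(e^{-n^c})$. So assume $|x-F_0|\le n^{2/3}$. Then
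\[\Lambda:=h_y^2+(x-F_0)\Gamma_{yy}=p^{-2}+o(1).\]
The variable $Z:=Q(F-x)/4$ is a quadratic polynomial in $z$. Its quadratic part is $\frac14z^\top Mz$, with
\[M=\Lambda\Gamma+\Gamma_{yy}hh^\top-h_y\big(hy^\top\Gamma+\Gamma yh^\top\big)-(x-F_0)\Gamma yy^\top\Gamma .\]

Apply Lemma \ref{lem:dec} with the two blocks $\cP_0$ and $\cP$, and put
\[\zeta=\tfrac12\sum_{i\in\cP_0}(\xi_i^0-\xi_i^1)(\e_{w_i}-\e_{w_i'}).\]
We obtain
\[|\E e^{itZ}|^2\le\E\prod_{i\in\cP}\big|\cos\big(t\langle M\zeta,\e_{w_i}-\e_{w_i'}\rangle\big)\big|\le\E e^{-c\psi(tM\zeta/\pi)}.\]
Here $M\zeta=\Gamma(\Lambda\zeta+a_1b+a_2y)$, where
\begin{align*}
a_1&=\Gamma_{yy}h_\zeta-h_y\Gamma_{y\zeta}=O(n^{\eps-1}),\\
a_2&=-h_yh_\zeta-(x-F_0)\Gamma_{y\zeta}=O(n^\eps).
\end{align*}
The vector $g_0=\Lambda\zeta-2ma_1\e_j+a_2y$ is supported on $U$, and $\langle g_0,\1\rangle=-2ma_1$. If $\zeta\ne0$, then $a_0:=\|g_0|_{U'}\|$ lies in $[1,n^2]$, the vector $g=g_0/a_0$ is admissible, and
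\[M\zeta=a_0(np)^{-2}v^g .\]
Let $t_0=n^{5/2}$ and $t_1=\exp(n^{\eps/2})$. For $t_0\le|t|\le t_1$, the number $|t|a_0/(\pi(np)^2)$ lies in $[\theta_0,e^{n^\eps}]$. Lemma \ref{lem:lcd} therefore gives
\[|\E e^{itZ}|^2\le2^{-|\cP_0|}+e^{-cK}\qquad(t_0\le|t|\le t_1).\]

Let $f$ be the function that Lemma \ref{lem:smooth} associates with $Z$. Then $\|f'\|_\infty\delta_0=O(n^{-2})$. The event $\{x\le F<x+\delta\}$ lies between the two events $\{0\le Z<(1\pm Cn^{-1/2})\delta\}$. Hence, for all $\delta\le\delta_0$,
\[\P(x\le F<x+\delta)=\delta f(0)+O\big(n^{-1/2}\delta|f(0)|+n^{-2}\delta+e^{-n^c}\big).\]
Solving for $f(0)$ at $\delta=\delta_0$ and substituting proves the claim.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:cond}}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
For $|I|\ge n^{-7}$, Proposition \ref{prop:poly} gives
\[\P_{S,m}(F\in I)=\int_I\phi_F+O\big(n^{-1-1/1000}|I|+e^{-n^c}\big).\]
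Since $\|\phi_F'\|_\infty=O(n^{-2})$, Proposition \ref{prop:exp} extends this to shorter half-open intervals. Taking limits extends it to all intervals. The variable $Y$ is an affine function of $F$ with slope of order $1/n$, and the estimate is uniform in $S$. Finally, \eqref{eq:typical} holds for $(d_j,|E|)$ with probability $1-O(e^{-n^c})$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We return to the law of $\mathcal G(n,p)$. Put
\[w_{k,m}=\P(d_j=k,|E|=m),\qquad y_{k,m}(x)=k(x+3)-2m-n .\]
Let $\mathcal T(x)$ be the set of pairs $(k,m)$ satisfying \eqref{eq:typical} and $|y_{k,m}(x)|\le n^\eps$. By Theorem \ref{thm:cond} and the first part of Proposition \ref{prop:clt}, up to an error $O(e^{-n^c})$ the probability $\P(H_j\in I)$ equals
\begin{equation}\label{eq:mix}
\int_I\sum_{(k,m)\in\mathcal T(x)}kw_{k,m}\Big(\varphi_\tau\big(y_{k,m}(x)-\beta\big)+O(n^{-1/1000})\Big)dx .
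\end{equation}

If $(k,m)\in\mathcal T(x)$, then $x=n+O(n^{1/2+\eps})$. The identity
\[2(m-k)-(n-1)(n-2)p=(x+1)(k-\kappa(x))-y_{k,m}(x)\]
shows that $k=\kappa(x)+O(n^\eps)$. Hence $|\mathcal T(x)|=O(n^{2\eps})$ and $k-np=-p(x-n)+O(n^{2\eps})$. The local CLT for the independent binomial variables $d_j$ and $|E|-d_j$ now gives
\begin{align*}
\P(d_j=k)&=p^{-1}\varphi_{\sigma_n}(x-n)+O(n^{-1+2\eps}),\\
\P(|E|-d_j=m-k)&=2n^{-1}\varphi_{\sqrt{2pq}}(k-\kappa(x))+O(n^{-3/2+2\eps}).
\end{align*}
Up to an error $O(n^{-1/2-c})$, the integrand in \eqref{eq:mix} is therefore
\[\sum_{(k,m)\in\mathcal T(x)}2\varphi_{\sigma_n}(x-n)\,\varphi_{\sqrt{2pq}}(k-\kappa(x))\,\varphi_\tau\big(y_{k,m}(x)-\beta\big).\]

A pair belongs to $\mathcal T(x)$ whenever $|x-n|/\sqrt n$, $|k-\kappa(x)|$ and $|y_{k,m}(x)|$ are all at most $n^{\eps/2}$. For $x>0$, extending the sum to $\Z^2$ thus changes it by $O(e^{-n^c})$. The extended sum is $f_n(x)$, because $\sum_m2\varphi_\tau(y-2m)=\Theta_{\tau/2}(y/2)$. This proves the first assertion. Taking $I$ to be a point gives the upper bound on atoms.

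For the lower bound, choose an even integer $r=np+O(1)$. Suppose that $j$ is adjacent to all other vertices and that $G-j$ is $r$-regular. Then $H_{ij}=r+1$ for all $i\ne j$, so $H_j=(r+1)^2/(r+2)$. With $\lambda=r/(n-2)=p+O(1/n)$, Theorem \ref{thm:tools}(e) shows that this event has probability at least
\[c\,p^{n-1}\Big(\tbinom{n-2}r\lambda^r(1-\lambda)^{n-2-r}\Big)^{n-1}\ge e^{-\frac12n\log n-Cn}.\qedhere\]
\end{proof}

\appendix
\section{Auxiliary Results}

Fix a Schwartz function $\Psi$ whose transform $\int e^{itx}\Psi(x)\,dx$ is even, takes values in $[0,1]$, and equals $1$ on $[-1,1]$.

\begin{lem}\label{lem:smooth}
Let $0<t_0<t_1$, and let $Z$ be a real random variable with $|\E e^{itZ}|\le\eta$ for $t_0\le|t|\le t_1$. Put $f(x)=\E[t_0\Psi(t_0(x-Z))]$. Then $\|f\|_\infty\le Ct_0$, $\|f'\|_\infty\le Ct_0^2$, and for every interval $I$,
\[\Big|\P(Z\in I)-\int_If\Big|\le C\big(\eta\log(t_1/t_0)+\|f\|_\infty/t_1\big).\]
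\end{lem}

\begin{proof}
The first two bounds are immediate. The transforms of $f$ and of the law of $Z$ agree on $[-t_0,t_0]$, and differ by at most $\eta$ on the rest of $[-t_1,t_1]$. Apply Esseen's smoothing inequality \cite[Chapter V]{Pet}, which allows the comparison function to be of bounded variation.
\end{proof}

\begin{lem}\label{lem:dec}
Let $F$ be a real function of independent random vectors $\xi_1,\dots,\xi_r$. For $l<r$, let $\xi_l^0,\xi_l^1$ be independent copies of $\xi_l$, and put
\[\partial F=\sum_{\omega\in\{0,1\}^{r-1}}(-1)^{|\omega|}F(\xi_1^{\omega_1},\dots,\xi_{r-1}^{\omega_{r-1}},\xi_r).\]
Then $|\E e^{itF}|^{2^{r-1}}\le|\E e^{it\,\partial F}|$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality, $|\E e^{itF}|^2\le\E|\E_{\xi_1}e^{itF}|^2$. Expand the square using two copies of $\xi_1$, and repeat for $\xi_2,\dots,\xi_{r-1}$.
\end{proof}

We also use the following published results.

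\begin{thm}\label{thm:tools}\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Matrix Bernstein inequality \cite{Tro}.)} Let $Z_i$ be independent centred symmetric $n\times n$ matrices with $\|Z_i\|\le a$ and $\|\sum_i\E Z_i^2\|\le v$. Then
\[\P\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).\]
\item[(b)] \textup{(Talagrand \cite{Tal}.)} A convex $a$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $x$ with probability at most $4\exp(-x^2/(4a^2))$.
\item[(c)] \textup{(H\"oglund \cite{Hog}.)} Let $\sum_{i=1}^Nx_i=0$ and $\sum_{i=1}^Nx_i^2=v>0$. Let $Z$ be the sum of a uniform sample of $\lambda N$ of these numbers, drawn without replacement, where $0<\lambda<1$. The Kolmogorov distance between $Z$ and $\mathcal N(0,\lambda(1-\lambda)v)$ is at most $C\sum_i|x_i|^3/\sqrt{\lambda(1-\lambda)v^3}$.
\item[(d)] \textup{(Esseen, see \cite[Chapter III]{Pet}.)} For every real random variable $Z$ and every $\omega>0$,
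\[\sup_x\P(|Z-x|\le\omega)\le C\omega\int_0^{1/\omega}|\E e^{2\pi isZ}|\,ds .\]
\item[(e)] \textup{(McKay and Wormald \cite{MW}.)} If $r$ is even and $\lambda=r/(N-1)$ stays bounded away from $0$ and $1$, the number of labelled $r$-regular graphs on $N$ vertices is
\[\big(\sqrt2e^{1/4}+o(1)\big)\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom N2}\binom{N-1}r^N .\]
\end{enumerate}
\end{thm}

\end{document}
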